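# Shift-Invariant and Frequency-Based Payoffs in Absorbing Blackwell Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ashkenazi-Golan, Flesch, and Solan (2022) studied absorbing games whose nonabsorbing payoff is only assumed to be Borel-measurable and tail-measurable. We ask whether this generality shows in the outcomes of the game. With finitely many players and actions and payoffs in $[0,1]$, we prove that every such payoff can be replaced by a shift-invariant payoff of Baire class at most 2, without changing the minmax values or the set of equilibrium payoffs. One replacement works for all absorption probabilities and absorbing payoffs that depend only on the current action profile. If the connected components of the nonabsorbing action profiles are required to be rectangles, a replacement can be chosen that depends only on the asymptotic behavior of the empirical frequencies. For every other absorption pattern this fails once each action is duplicated.

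## 1 Introduction

Ashkenazi-Golan, Flesch, and Solan (2022) introduced absorbing Blackwell games, and proved that $\varepsilon$-equilibria exist when there are two players and the payoffs are tail-measurable. Such a game has two ingredients. The *absorption rule* specifies, for each action profile, the probability that the play ends and the payoffs if it does. The *evaluation* specifies the payoffs if the play never ends. It is a Borel function of the run that ignores every finite set of stages.

These evaluations form a very large class. Unlike the shift-invariant payoffs of Flesch and Solan (2022a), they may refer to calendar time. Unlike the long-run average, they may react to events of density zero. They may also lie arbitrarily high in the Borel hierarchy.

In this paper we ask how much of this can be detected by playing the game. Fix an evaluation, let the absorption rule vary, and record the minmax values and the set of equilibrium payoffs. Different rules probe different features of the evaluation, because the risk of absorption restricts the mixed actions that the players can afford to use. Can a simpler evaluation produce the same record?

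We give three answers, for any finite number of players and finite action sets.

1. Calendar time and high Borel complexity cannot be detected. Every evaluation has the same record as a shift-invariant evaluation of Baire class at most 2.
2. Restrict the record to rules whose nonabsorbing components are rectangles, as in the Big Match and in quitting games. Then every evaluation has the same record as one that depends only on the asymptotic behavior of the empirical frequencies.
3. Up to duplication of actions, this restriction is necessary. Every other absorption pattern, with each action duplicated, detects events of density zero.

**Related literature.** Work on these games has concentrated on existence. Recent preprints establish existence for any finite number of players: Cardozo (2026) for classical absorbing games, and Yin (2026) for stochastic games with bounded Borel payoffs. Our question concerns the whole set of equilibrium payoffs, and we do not use these existence theorems.

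The closest results are those of Ashkenazi-Golan, Flesch, Predtetchinski, and Solan (2022). In a fixed Blackwell game, they approximate one player's minmax value up to $\varepsilon$ by using limsup payoffs, or semicontinuous payoffs when this value is history-independent. They also characterize the equilibrium payoffs of tail-measurable games without absorption. Our replacements are exact, are themselves tail-measurable, and serve all players and all the rules under consideration at once.

Several of our tools are borrowed. The auxiliary game of Section 4 is that of Martin (1998). It was developed further by Maitra and Sudderth (1998), Ashkenazi-Golan, Flesch, Predtetchinski, and Solan (2021), and Flesch and Solan (2022b), and it appears in operator form in Yin (2026). For related zero-one laws see Chatterjee (2007). Deviators are identified as in Alon, Gunby, He, Shmaya, and Solan (2024). Derivatives of one-shot values go back to Kohlberg (1974) and Rosenberg and Sorin (2001). Rectangular components were singled out, for a different purpose, by Solan and Vieille (2025).

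**Structure of the paper.** Section 2 contains the model and Section 3 the main theorems. Section 4 develops the common tool of the proofs, which are given in Sections 5–7. Section 8 lists open problems.

## 2 Model

### 2.1 Absorbing Blackwell Games

Fix a set of players $I=\{1,\dots,n\}$ and nonempty finite action sets $A_i$, and let $A=\prod_iA_i$. A *history* is a finite sequence in $A$, and a *run* is an element $\omega=(a_1,a_2,\dots)$ of $A^{\mathbb N}$. We write $h_t$ for the prefix of length $t$ of a run.

For $d:A\to\mathbb R$ and $\mu\in\Delta(A)$, we write $d(\mu)$ for the expectation of $d$. A mixed action profile is identified with its product distribution. The norm $\|\cdot\|$ is the maximum norm, and vector inequalities are coordinatewise.

**Definition 2.1.** An *evaluation* is a Borel function $g:A^{\mathbb N}\to[0,1]^I$ that is *tail-measurable*: it takes the same value on runs that differ in finitely many stages. An *absorption rule* is a pair of functions $p:A\to[0,1]$ and $r:A\to[0,1]^I$.

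In the game $\Gamma(p,r,g)$ the players choose actions simultaneously at every stage $t$, and observe the resulting profile $a_t$. With probability $p(a_t)$ the play is absorbed and the payoff is $r(a_t)$. Let $\theta$ be the stage of absorption. If $\theta=\infty$, the payoff is $g(\omega)$. The players use behavior strategies. For convenience they keep choosing actions after absorption, so that a whole run is always generated.

Let $u(\sigma)$ be the expected payoff under the strategy profile $\sigma$. The *minmax value* of player $i$ is
$$v_i=\inf_{\sigma_{-i}}\sup_{\sigma_i}u_i(\sigma_i,\sigma_{-i}).$$
A profile is an *$\varepsilon$-equilibrium* if no player can gain more than $\varepsilon$ by deviating. An *equilibrium payoff* is a limit of payoffs of $\varepsilon_k$-equilibria with $\varepsilon_k\to0$.

**Definition 2.2.** Two evaluations $g$ and $g'$ are *equivalent under* $(p,r)$ if $\Gamma(p,r,g)$ and $\Gamma(p,r,g')$ have the same minmax values and the same set of equilibrium payoffs.

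### 2.2 Invariance Properties

Let $\mu_t(\omega)\in\Delta(A)$ be the empirical distribution of $a_1,\dots,a_t$. A function $g$ on runs is

- *shift-invariant* if $g(a_1,a_2,\dots)=g(a_2,a_3,\dots)$ for every run;
- *density-invariant* if it takes the same value on runs that differ on a set of stages of density zero;
- *frequency-based* if $g(\omega)=g(\omega')$ whenever $\mu_t(\omega)-\mu_t(\omega')\to0$.

The third property implies the other two, and each of them implies tail-measurability. We apply the same terms to sets through their indicators, and call tail-measurable sets *tail sets*.

### 2.3 Absorption Patterns

The *pattern* of a rule is the set $B=\{a\in A:p(a)=0\}$. Join two elements of $B$ if they differ in the action of one player. The pattern is *rectangular* if every connected component is a product set $\prod_iB_i$.

The *doubling* of $B$ is the pattern on the action sets $A_i\times\{1,2\}$ that consists of all profiles whose projection to $A$ lies in $B$. The doubling of a rectangular pattern is rectangular.

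## 3 Main Theorems

**Theorem 3.1.** *For every evaluation $g$ there is a shift-invariant evaluation $\widehat g$ of Baire class at most 2 that is equivalent to $g$ under every absorption rule.*

**Theorem 3.2.** *For every evaluation $g$ there is a frequency-based evaluation $\widehat g$ that is equivalent to $g$ under every absorption rule with a rectangular pattern.*

In both theorems $\widehat g$ takes its values in the closure of the range of $g$. Thus constant-sum evaluations remain constant-sum, and win-lose evaluations remain win-lose.

**Theorem 3.3.** *Let $B$ be a pattern that is not rectangular. On the doubled action sets there are an evaluation $g$, a player $i$, and two absorption rules whose pattern is the doubling of $B$, such that:*

1. *$g$ depends only on the set of action profiles that are played infinitely often.*
2. *With $g$, player $i$'s minmax value is 0 under the first rule and 1 under the second.*
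3. *With any density-invariant evaluation, her minmax values under the two rules are equal.*

Thus frequency-based evaluations suffice for the rules whose pattern is the doubling of $B$ if and only if $B$ is rectangular.

The Baire class in Theorem 3.1 cannot be lowered. A function of Baire class 1 has a point of continuity, and the finite modifications of any run are dense. Hence an evaluation of class 1 is constant, and it yields a single equilibrium payoff when $p=0$.

Averaging $g$ over time shifts does not prove Theorem 3.1. Suppose that $p=0$ and that a player wins if, from some stage on, she uses a certain action exactly at the even stages. Her minmax value is 1, and averaging lowers it to $1/2$.

The proofs of Theorems 3.1 and 3.2 follow a different plan. We show that the outcomes under all rules are determined by countably many statements of the form "this side can force the evaluation into this set." If finitely many of these sets have no common point, the corresponding sides can pass finite tests that no run passes together. We schedule all such tests, and let $\widehat g$ depend only on whose tests the run passes. To obtain shift-invariance, each group of tests is scheduled with every possible vector of delays.

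The following example shows the mechanism behind Theorem 3.3.

**Example 3.4.** Consider two rules for a two-player game. Starred entries absorb with probability 1 and show player 1's payoff. Empty entries are nonabsorbing.

$$
\begin{array}{c||c|c|c|}
\text{Rule 1}&S&L&R\\ \hline\hline
C&&&\\ \hline
Q_1&&1^\star&0^\star\\ \hline
Q_2&&0^\star&0^\star\\ \hline
\end{array}
\qquad
\begin{array}{c||c|c|c|}
\text{Rule 2}&S&L&R\\ \hline\hline
C&&&\\ \hline
Q_1&&0^\star&0^\star\\ \hline
Q_2&&1^\star&0^\star\\ \hline
\end{array}
$$

Without absorption, player 1 receives 1 if (i) $Q_1$ is played finitely often, and (ii) $L$ is played finitely often or $R$ infinitely often. Otherwise she receives 0.

Under rule $k$ she can enforce (ii) by occasionally playing $Q_k$. Against $S$ these attempts do not end the game, and they remain visible in the run. By (i), they are harmless under rule 2 and fatal under rule 1. Her minmax values are 1 and 0, respectively. A density-invariant evaluation gives her the same minmax value under both rules. The proof in Section 7 applies here, with $R$ as the second copy of $L$. $\Diamond$

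## 4 The Auxiliary Game

An *operator* is a monotone map $M:\mathbb R^A\to\mathbb R$ such that $M(d+c)=M(d)+c$ for all constants $c$. Every operator is 1-Lipschitz. It is *normalized* if $M(0)=0$, and *homogeneous* if $M(\lambda d)=\lambda M(d)$ for all $\lambda\ge0$. Its *dual* is $M^*(d)=-M(-d)$. One may think of $M(d)$ as the amount that some side can secure in one stage when the continuation payoff is $d$.

Let $W$ be a Borel tail set. A *certificate* for $(M,W)$ at a history $h$ is a function $D$ from the extensions of $h$, including $h$, to $[0,1]$ such that:

- $D(h')\le M(D(h'\,\cdot))$ for every extension $h'$ of $h$;
- along every run that extends $h$ and is not in $W$, $D$ vanishes from some stage on.

We say that $M$ *forces* $W$ if at every history $h$ there are certificates with $D(h)$ arbitrarily close to 1. Forcing is preserved when $M$ or $W$ increases.

**Lemma 4.1.** *Let $D_1,\dots,D_k$ be certificates at the empty history for operators $M_1,\dots,M_k$. Then either $\sum_mD_m$ is nondecreasing along some run, or there are $d_m\in\mathbb R^A$ with $\|d_m\|\le1$, $M_m(d_m)\ge0$, and $\sum_md_m(a)<0$ for every $a\in A$.*

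**Proof.** At a history $h$, consider $d_m=D_m(h\,\cdot)-D_m(h)$. If the second alternative fails, some $a$ satisfies $\sum_md_m(a)\ge0$. Move to $ha$ and repeat. ∎

**Lemma 4.2.** *Let $M$ be an operator and $W$ a Borel tail set.*

1. *Exactly one of the following holds: $M$ forces $W$, or $M^*$ forces $W^c$. The first holds if $M(0)>0$, and the second if $M(0)<0$.*
2. *If $M$ is normalized and some certificate for $(M,W)$ has $D(\varnothing)>0$, then $M$ forces $W$.*
3. *Let $M$ and $M'$ be normalized, with $M\le M'$ in a neighborhood of 0. If $M$ forces $W$, so does $M'$.*

**Proof.** Suppose that $M(0)>0$. Setting $D=(1-kM(0))^+$ at $k$ stages after $h$ shows that $M$ forces $W$. Every certificate for $M^*$ is bounded by $M^*(1)=1-M(0)$, so $M^*$ forces nothing. The case $M(0)<0$ is symmetric. From now on let $M$ be normalized.

*Step 1: The best initial value does not depend on the history.* Since $W$ is a tail set, the supremum of $D(h)$ over certificates at $h$ depends only on the length $t$ of $h$. Call it $c_t$. Restricting a certificate to the successors of $h$ gives $c_t\le c_{t+1}$. Joining certificates at the successors, with $D(h)=M(D(h\,\cdot))$, gives the reverse inequality. Let $c$ be the common value, and define $c^*$ in the same way for $(M^*,W^c)$.

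*Step 2: $c+c^*\ge1$.* For $b\in(0,1]$, consider the following game of perfect information, whose initial *claim* is $b$. Player I offers $d:A\to[0,1]$ with $M(d)$ at least the current claim. Player II picks $a$ with $d(a)>0$, and $d(a)$ becomes the new claim. Player I wins if the resulting run is in $W$. Both players always have legal moves, and the game is determined (Martin (1975); see Kechris (1995), Theorem 20.5).

If I wins, the claims under a winning strategy form a certificate, once they are extended by 0 to the histories that cannot arise. Hence $c\ge b$.

Suppose that II wins. Fix a winning strategy and $\delta>0$. We recursively declare some histories *live*, and attach to each live $h$ a position that is consistent with this strategy and has claim $b(h)$. The empty history is live, with the initial position.

Let $h$ be live and of length $t$. Let $e(a)$ be the infimum of $d(a)$ over the legal offers to which II replies with $a$. If there is such an offer, declare $ha$ live and extend the position by one with $d(a)\le e(a)+\delta2^{-t-1}$. Otherwise put $e(a)=1$. Put $b(\cdot)=1$ at all histories that are not live.

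We have $M(e)\le b(h)$. Otherwise $(e-\gamma)^+$ would be a legal offer for small $\gamma>0$, and II's reply would contradict the definition of $e$. Consequently $M(b(h\,\cdot))\le b(h)+\delta2^{-t-1}$ at every history $h$ of length $t$. It follows that
$$D^*(h)=\bigl(1-b(h)-\delta2^{-t}\bigr)^+$$
satisfies $D^*(h)\le M^*(D^*(h\,\cdot))$. Since II wins, every run in $W$ leaves the live histories, and then $D^*$ vanishes. Thus $c^*\ge1-b-\delta$. As $b$ and $\delta$ are arbitrary, $c+c^*\ge1$.

*Step 3: $c$ and $c^*$ are not both positive.* Otherwise take $0<2\eta<\min\{c,c^*\}$ and certificates with $D(\varnothing)>c-\eta$ and $D^*(\varnothing)>c^*-\eta$. If $d+d^*<0$, then $M(d)<M(-d^*)=-M^*(d^*)$. So by Lemma 4.1, $D+D^*$ is nondecreasing along some run. Since $D\le c$ and $D^*\le c^*$, both stay positive along it. This run lies in both $W$ and $W^c$, which is impossible.

Hence $\{c,c^*\}=\{0,1\}$, which proves Parts 1 and 2. For Part 3, take a small $\delta>0$ and a certificate for $(M,W)$ with $D(\varnothing)>1-\delta$. Then $(D-1+\delta)^+$ is a certificate for $(M,W)$ with values in $[0,\delta]$, and therefore also for $(M',W)$. Apply Part 2. ∎

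For a player $i$ and a function $\varphi:A\to\mathbb R$, define the operator
$$M^i_\varphi(d)=\min_{x_{-i}}\max_{a_i}\,(\varphi+d)(a_i,x_{-i}),$$
where $x_{-i}$ ranges over the mixed action profiles of $i$'s opponents. We omit $i$ when it is clear. Given a rule $(p,r)$ and $w\in[0,1]$, let $\varphi_w(a)=p(a)(r_i(a)-w)$.

**Lemma 4.3.** *If $M_{\varphi_w}$ forces $\{g_i\ge w\}$, then player $i$'s minmax value is at least $w$ in every subgame of $\Gamma(p,r,g)$. Otherwise it is at most $w$ in every subgame.*

**Proof.** In the first case take a certificate $D$ at the root of the subgame, and let $Y=w-1+D$. Since $D\le1$,
$$p(a)r_i(a)+(1-p(a))Y(ha)\ \ge\ w-1+\varphi_w(a)+D(ha).$$
So against any $x_{-i}$, player $i$ has an action under which the left-hand side has expectation at least $Y(h)$. If she uses these actions, the process that equals $Y(h_t)$ before absorption and the absorbing payoff afterwards is a bounded submartingale. Its limit is at most her realized payoff, because $Y\le w$ always, and eventually $Y=w-1\le0$ on runs with $g_i<w$. The initial value of $Y$ can be taken arbitrarily close to $w$.

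In the second case $M_{\varphi_w}^*$ forces $\{g_i<w\}$. Take a certificate $D^*$ and let $Y=w+1-D^*$. Now
$$p(a)r_i(a)+(1-p(a))Y(ha)\ \le\ w+1+\varphi_w(a)-D^*(ha).$$
So the opponents can make the corresponding process a supermartingale against every strategy of player $i$. Its limit is at least her realized payoff, and its initial value can again be taken arbitrarily close to $w$. ∎

In particular, the minmax values are the same in all subgames, as in Lemma 2.5 of Ashkenazi-Golan, Flesch, and Solan (2022).

## 5 The Proof of Theorem 3.1

### 5.1 Constructing the New Evaluation

**Definition 5.1.** Let $\mathcal M$ be a set of normalized operators that is closed under duality. Two evaluations $g$ and $g'$ *agree on* $\mathcal M$ if the following holds for every $M\in\mathcal M$, every compact $Z\subseteq\mathbb R^I$, and every open $V\supseteq Z$: if $M$ forces $\{g\in Z\}$ then it forces $\{g'\in V\}$, and likewise with $g$ and $g'$ exchanged.

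**Proposition 5.2.** *Let $\mathcal M$ be as in Definition 5.1 and countable, and let $g$ be an evaluation.*

1. *Some shift-invariant evaluation of Baire class at most 2 agrees with $g$ on $\mathcal M$.*
2. *If all operators in $\mathcal M$ are homogeneous, some frequency-based evaluation agrees with $g$ on $\mathcal M$.*

*In both cases the new evaluation takes values in the closure $Z_0$ of the range of $g$.*

**Proof.** List all pairs $(M_m,Z_m)$, $m\ge1$, such that $M_m\in\mathcal M$, $Z_m$ is a finite union of compact boxes with rational corners, and $M_m$ forces $\{g\in Z_m\}$. Call a finite set $J$ of indices a *conflict* if $Z_0\cap\bigcap_{m\in J}Z_m=\emptyset$. We will construct Borel tail sets $U_m$ such that
$$M_m\text{ forces }U_m\text{ for every }m,\qquad \bigcap_{m\in J}U_m=\emptyset\text{ for every conflict }J.\tag{1}$$
If there are no conflicts, take $U_m=A^{\mathbb N}$.

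*Step 1: From the sets $U_m$ to an evaluation.* By (1) and compactness, the set
$$K(\omega)=Z_0\cap\bigcap_{m:\ \omega\in U_m}Z_m$$
is nonempty for every run $\omega$. Let $F_0(\omega)=[0,1]^I$. Let $F_{k+1}(\omega)$ be the first, in a fixed order, of the $2^n$ closed dyadic subcubes of $F_k(\omega)$ that meets $K(\omega)$. These cubes shrink to a point $\widehat g(\omega)\in K(\omega)$. This point depends only on $\{m:\omega\in U_m\}$, so $\widehat g$ inherits the invariance properties common to the sets $U_m$.

For a closed cube $F$, compactness shows that $\{\omega:K(\omega)\cap F=\emptyset\}$ is a countable union of finite intersections of the $U_m$. For open $V$, the set $\{\widehat g\in V\}=\bigcup_k\{F_k\subseteq V\}$ is a countable union of finite Boolean combinations of such sets. Hence $\widehat g$ is Borel. If every $U_m$ is $F_\sigma$, then $\{\widehat g\in V\}$ is $G_{\delta\sigma}$, so $\widehat g$ has Baire class at most 2 (Kechris (1995), Theorem 24.3).

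We check agreement. Let $M\in\mathcal M$ force $\{g\in Z\}$, and let $V\supseteq Z$ be open. Some listed pair has $M_m=M$ and $Z\subseteq Z_m\subseteq V$. Since $U_m\subseteq\{\widehat g\in Z_m\}$, the operator $M$ forces $\{\widehat g\in V\}$.

Conversely, suppose that $M$ forces $\{\widehat g\in Z\}$ but not $\{g\in V\}$. Then $M^*$ forces $\{g\in[0,1]^I\setminus V\}$. By the previous paragraph, $M^*$ forces $\{\widehat g\notin Z\}$. This contradicts Lemma 4.2(1).

*Step 2: Tests.* Let $M$ be normalized. For a function $f$ on histories of length $N$, let $M^N(f)$ be the value at the empty history obtained by backward induction with $M$. A set $E\subseteq A^N$ is a *test for $M$ with error $\eta$* if $M^N(\mathbf 1_E)\ge1-\eta$. When $E$ is placed on an interval of $N$ stages, a run *passes* it if its restriction to that interval lies in $E$.

Suppose that tests for $M$ with errors $\eta_k$, where $\sum_k\eta_k<1$, are placed on successive disjoint intervals. We claim that $M$ forces every Borel tail set that contains the runs passing all these tests.

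Let $D_k(h)$ be the backward induction value at $h$ of the indicator of passing the first $k$ tests. Just before the $k$-th interval, $D_{k-1}$ is 0 or 1, so $D_k\ge D_{k-1}-\eta_k$ there. The same inequality then holds at the empty history. The functions $D_k$ decrease to a function $D$ with $D(h)=M(D(h\,\cdot))$ and $D(\varnothing)>0$, and $D$ vanishes after a failed test. The claim follows from Lemma 4.2(2).

*Step 3: Proof of Part 1.* Let $J$ be a conflict and $\eta\in(0,1)$. For each $m\in J$ choose a certificate $D_m$ for $(M_m,\{g\in Z_m\})$ with $D_m(\varnothing)\ge1-\eta$. No run keeps all these certificates positive. By König's lemma, there is $N$ such that the sets
$$E_m=\{h\in A^N: D_m>0\text{ at }h\text{ and all its prefixes}\},\qquad m\in J,$$
have empty intersection. Backward induction gives $M_m^N(\mathbf 1_{E_m})\ge D_m(\varnothing)$, so $E_m$ is a test for $M_m$ with error $\eta$.

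Choose a sequence $(J_k,s^k)_{k\ge1}$ in which every pair of a conflict $J$ and a vector $s\in\mathbb Z^J$ occurs infinitely often. For each $k$, take tests $E^k_m\subseteq A^{N_k}$, $m\in J_k$, with empty intersection and error $4^{-k}$. Place $E^k_m$ on the $N_k$ stages that follow stage $t_k+s^k_m$. Choose the $t_k$ to grow so fast that these intervals consist of positive integers and lie after all intervals with smaller $k$.

Let $U_m$ be the set of runs for which there is $s\in\mathbb Z$ such that, for all sufficiently large $k$ with $m\in J_k$, the block of $N_k$ profiles that follows stage $t_k+s^k_m+s$ lies in $E^k_m$. This set is shift-invariant and $F_\sigma$. By Step 2, $M_m$ forces it.

Suppose that a run lies in $U_m$ for all $m$ in a conflict $J$, with respective shifts $s_m$. Take a large $k$ with $J_k=J$ and $s^k_m=-s_m$ for all $m\in J$. Then the block that follows stage $t_k$ lies in every $E^k_m$, which is impossible. Thus (1) holds.

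*Step 4: Proof of Part 2.* For a conflict $J$, choose the certificates of Step 3 with $\eta<1/|J|$. Their sum initially exceeds $|J|-1$. If it were nondecreasing along a run, all of them would stay positive. So Lemma 4.1 provides $d^J_m$, $m\in J$, with
$$\|d^J_m\|\le1,\qquad M_m(d^J_m)\ge0,\qquad\sum_{m\in J}d^J_m<0.\tag{2}$$

Write $M=M_m$, $d=d_m^J$, $S_t=\sum_{s\le t}d(a_s)$, and $S_t^-=\max\{-S_t,0\}$. Then
$$-(S_{t+1}^-)^2\ge-(S_t^-)^2+2S_t^-d(a_{t+1})-1 .$$
By homogeneity $M(2S_t^-d)\ge0$, so backward induction gives $M^N(-(S_N^-)^2)\ge-N$. The indicator of $\{S_N>-N/k\}$ is at least $1-k^2(S_N^-)^2/N^2$. Hence this set is a test for $M$ with error $k^2/N$.

Let $(J_k)$ list each conflict infinitely often. Choose $0=t_0<t_1<\cdots$ with $t_k-t_{k-1}\ge\max\{k^24^k,\,kt_{k-1}\}$. For $m\in J_k$, place the test just described, with $d=d^{J_k}_m$, on the interval $(t_{k-1},t_k]$. Its error is at most $4^{-k}$, and passing it implies $d^{J_k}_m(\mu_{t_k})\ge-2/k$. Define
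$$U_m=\Bigl\{\omega:\ \liminf_{k\to\infty,\ J_k=J}d^J_m(\mu_{t_k}(\omega))\ge0\ \text{ for every conflict }J\ni m\Bigr\}.$$
These sets are Borel and frequency-based. They satisfy (1) by Step 2 and (2). ∎

### 5.2 Equilibrium Payoffs

For a nonempty finite set $X$ of mixed action profiles with rational probabilities, let $M_X(d)=\max_{x\in X}d(x)$. Let $\mathcal M_0$ consist of these operators and their duals. It is a countable set of homogeneous operators, and it does not depend on the rule.

**Proposition 5.3.** *Suppose that $g$ and $g'$ agree on $\mathcal M_0$ and give the same minmax values under $(p,r)$. Then they are equivalent under $(p,r)$.*

The proof uses two lemmas. The first replaces nearly nonabsorbing play by exactly nonabsorbing play. A mixed action profile $x$ is *nonabsorbing* if $p(x)=0$.

**Lemma 5.4.** *Let $K$ be a compact set of mixed action profiles that contains a nonabsorbing one, and let $V\supseteq K$ be open in the space of mixed action profiles. There are a nonempty finite set $X\subseteq V$ of rational nonabsorbing profiles and a constant $c$ such that*
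$$d(x)\ge\min_{y\in X}d(y)-c\,p(x)\qquad\text{for all }x\in K\text{ and }d:A\to[0,1].$$

**Proof.** Let $\bar x\in K$ be nonabsorbing. Choose a small rational $\delta>0$, and then a rational profile $y$ close to $\bar x$ with the same supports. We can arrange that $(1-\delta)y_i<\bar x_i$ on the support of each $\bar x_i$, and that $V$ contains $y$ and all the profiles
$$y^a=\bigl((1-\delta)y_i+\delta a_i\bigr)_{i\in I},\qquad a\in A.$$
Put into $X$ the profile $y$ and those $y^a$ that are nonabsorbing.

Every $x$ near $\bar x$ has the form $x_i=(1-\delta)y_i+\delta\xi_i$ with $\xi_i\in\Delta(A_i)$. By multilinearity, $x=\sum_a\xi(a)y^a$ in $\Delta(A)$. There are finitely many $y^a$, so the total weight of the absorbing ones is at most a constant times $p(x)$. This gives the inequality near $\bar x$.

Finitely many such open neighborhoods cover the nonabsorbing part of $K$. On the rest of $K$ the function $p$ is bounded away from 0, and the inequality holds for large $c$. ∎

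The second lemma is due to Alon, Gunby, He, Shmaya, and Solan (2024). Versions with absorption appear in Cardozo (2026) and Yin (2026). We include the short argument.

**Lemma 5.5.** *Let $\mathcal A$ be a set of histories, none a prefix of another. Let $q$ be the probability under $\sigma$ of reaching $\mathcal A$ without absorption. There is a map $j:\mathcal A\to I$ such that, under any deviation of any single player $i$, the probability of reaching some $h\in\mathcal A$ with $j(h)\ne i$ without absorption is at most $n^2\sqrt q$.*

**Proof.** Fix a deviation for each player. Let $P(h)$, $P_i(h)$, and $P_{ik}(h)$ be the probabilities of reaching $h$ without absorption when nobody deviates, when $i$ deviates, and when both $i$ and $k$ deviate. Their product form gives $P_iP_k=PP_{ik}$. If $j(h)$ maximizes $P_i(h)$ over $i$, the Cauchy–Schwarz inequality gives
$$\sum_i\sum_{h:\,j(h)\ne i}P_i(h)\le\sum_{i<k}\sum_{h\in\mathcal A}\sqrt{P(h)P_{ik}(h)}\le\binom n2\sqrt q.$$

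For a randomized map $\pi$ in the compact set $\Delta(I)^{\mathcal A}$, the corresponding error is $\sum_i\sum_h(1-\pi_i(h))P_i(h)$. It is continuous and affine in $\pi$. It is also affine in $(P_i)_{i\in I}$, which ranges over a convex set by Kuhn's theorem. By the minimax theorem of Fan (1953), a single $\pi$ achieves the bound for all deviations. Letting $j(h)$ be a most likely player under $\pi(h)$ at most doubles the error. ∎

**Proof of Proposition 5.3.** Let $v$ be the common vector of minmax values. Let $\gamma\in(0,1)$, and let $\sigma$ be a $\gamma^2$-equilibrium of $\Gamma(p,r,g)$. We construct a profile in $\Gamma(p,r,g')$ for which both the gains from deviating and the distance of the payoff from $u(\sigma)$ tend to 0 with $\gamma$. By symmetry this suffices.

In the subgame at $h$, let $u(h)$ be the payoff of $\sigma$, and let $\beta_i(h)$ be the supremum of player $i$'s payoffs against $\sigma_{-i}$. Define the continuous functions
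$$\rho_i(x)=\max_{a_i}\,\bigl(pr_i+(1-p)v_i\bigr)(a_i,x_{-i}).$$
We have $\beta(h)\ge v$ for all $h$, and therefore also $\beta(h)\ge\rho(\sigma(h))$.

*Step 1: The nonabsorbing part of $\sigma$.* The probability of reaching, without absorption, a history with $\beta_i(h)>u_i(h)+\gamma$ is at most $\gamma$. Otherwise player $i$ would gain more than $\gamma^2$ by deviating at the first such history. Let $\Omega$ be the event that $\theta=\infty$ and $\beta(h_t)\le u(h_t)+\gamma$ for all $t$. Then $\mathbf P_\sigma(\{\theta=\infty\}\setminus\Omega)\le n\gamma$.

Almost surely on $\{\theta=\infty\}$,
$$u(h_t)\to g(\omega)\qquad\text{and}\qquad\sum_tp(\sigma(h_t))<\infty.$$
The first statement is martingale convergence. The second holds because $\sum_{t<\theta}p(\sigma(h_t))$ has expectation $\mathbf P_\sigma(\theta<\infty)$. Let $Z_*$ be the support, possibly empty, of the measure $\mathbf P_\sigma(\Omega\cap\{g\in\cdot\})$.

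*Step 2: For each $z\in Z_*$ we have $v\le z+2\gamma$, and there is a finite set $X$ of nonabsorbing profiles with $\rho\le z+3\gamma$ on $X$, such that $M_X$ forces $\{\|g'-z\|<2\gamma\}$.*

The event $\Omega_z=\Omega\cap\{\|g-z\|<\gamma\}$ has positive probability. Almost surely on it, $\beta(h_t)\le z+2\gamma$ for all large $t$. Hence $v\le z+2\gamma$, and $\sigma(h_t)$ eventually lies in the compact set $K=\{x:\rho(x)\le z+2\gamma\}$. Since $p(\sigma(h_t))\to0$, the set $K$ contains a nonabsorbing profile. Let $X$ and $c$ be given by Lemma 5.4 with $V=\{x:\rho(x)<z+3\gamma\}$.

As $g$ and $g'$ agree on $\mathcal M_0$, it is enough to show that $M_X$ forces $W=\{\|g-z\|\le\gamma\}$. Suppose not. Then the dual operator $d\mapsto\min_{y\in X}d(y)$ forces $W^c$.

Fix $\eta>0$ and a stage $t$. At every history of length $t$, choose a certificate $D$ for $(M_X^*,W^c)$ with initial value at least $1-\eta$. Let $\tau$ be the first $s\ge t$ at which $\sigma(h_s)\notin K$ or $c\sum_{k=t}^sp(\sigma(h_k))>\eta$. By Lemma 5.4,
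$$\mathbf E_\sigma[D(h_{s\wedge\tau})]\ge1-2\eta\qquad\text{for all }s\ge t.$$
On the event $G_t=W\cap\{\tau=\infty\}$ the certificate eventually vanishes, so $\mathbf P_\sigma(G_t)\le2\eta$. The events $G_t$ increase with $t$, and their union contains $\Omega_z$ up to a null set. Thus $\mathbf P_\sigma(\Omega_z)\le2\eta$ for every $\eta>0$, a contradiction.

*Step 3: The new profile.* Call a history $h$ *good* if $\|u(h)-z\|\le\gamma$ for some $z\in Z_*$. By Step 1 there is a stage $N$ with
$$\mathbf P_\sigma(\theta>N,\ h_N\text{ is not good})\le(n+1)\gamma.$$

The players follow $\sigma$ for $N$ stages. If $h_N$ is not good, an *alarm* is raised. If it is good, take a corresponding $z$, the set $X$ of Step 2, and a certificate $D$ for $(M_X,\{\|g'-z\|<2\gamma\})$ with $D(h_N)\ge1-\gamma$. At each history $h$ from then on, the players use an $x\in X$ that maximizes the expectation of $D(h\,\cdot)$. An alarm is raised as soon as $D$ vanishes or some player leaves her prescribed support.

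When nobody deviates, $D$ is a submartingale in $[0,1]$, so it reaches 0 with probability at most $\gamma$. Hence an alarm is reached without absorption with probability at most $(n+2)\gamma$. Apply Lemma 5.5 to the histories of first alarm. After an alarm at $h$, the opponents of player $j(h)$ hold her expected payoff to at most $v_{j(h)}+\gamma$.

After a good $h_N$, the new expected payoff is within $3\gamma$ of $z$, and so within $4\gamma$ of $u(h_N)$. The overall payoff in $\Gamma(p,r,g')$ is therefore within $(n+5)\gamma$ of $u(\sigma)$.

*Step 4: Deviations.* Let player $i$ deviate. Modify her payoff by ending the game and paying her $v_i+\gamma$ whenever an alarm is reached without absorption. By Lemma 5.5, her true expected payoff exceeds the modified one by at most $n^2\sqrt{(n+2)\gamma}$.

If $h_N$ is not good, her modified payoff is at most $\beta_i(h_N)+\gamma$. Suppose that $h_N$ is good. As long as she stays in her prescribed supports there is no absorption. If she never leaves them, she receives either $v_i+\gamma\le z_i+3\gamma$ or $g'_i<z_i+2\gamma$. If she leaves her support when $x$ is prescribed, then absorption or an alarm follows at once, and she expects at most $\rho_i(x)+\gamma\le z_i+4\gamma$.

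Since $z_i\le u_i(h_N)+\gamma$, her modified continuation payoff is in all cases at most $\beta_i(h_N)+5\gamma$. Her overall modified payoff is thus at most $\beta_i(\varnothing)+5\gamma\le u_i(\sigma)+\gamma^2+5\gamma$. Her gain from deviating is at most
$$\gamma^2+(n+10)\gamma+n^2\sqrt{(n+2)\gamma},$$
which tends to 0 with $\gamma$. ∎

### 5.3 Completing the Proof

Let $\mathcal M$ consist of $\mathcal M_0$, all normalized operators $M^i_\varphi$ with $i\in I$ and $\varphi\in\mathbb Q^A$, and their duals. By Propositions 5.2(1) and 5.3, it suffices to show that evaluations $g$ and $g'$ that agree on $\mathcal M$ have the same minmax values under every rule.

Fix a player $i$ and a rule with pattern $B$. Write $\psi\prec\varphi$ if both functions vanish on $B$ and $\psi<\varphi$ off $B$. Let $0\le w'<w<v_i(g)$. By Lemma 4.3, $M_{\varphi_w}$ forces $\{g_i\ge w\}$, and in particular $M_{\varphi_w}(0)\ge0$. We claim that
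$$M_{\varphi_{w'}}\text{ forces }\{g'_i\ge w'\}.\tag{3}$$

If $M_{\varphi_{w'}}(0)>0$, this follows from Lemma 4.2(1). Otherwise choose a rational $\varphi$ with $\varphi_w\prec\varphi\prec\varphi_{w'}$. The three operators $M_{\varphi_w}\le M_\varphi\le M_{\varphi_{w'}}$ are then normalized. The middle one belongs to $\mathcal M$ and forces $\{g_i\ge w\}$, so it forces $\{g_i'>w'\}$. This proves (3).

By Lemma 4.3, $v_i(g')\ge w'$. Hence $v_i(g')\ge v_i(g)$, and equality follows by symmetry. ∎

## 6 The Proof of Theorem 3.2

To use Proposition 5.2(2) we need homogeneous operators. When $M_\varphi$ is normalized, define
$$T_\varphi(d)=\lim_{\lambda\downarrow0}\frac{M_\varphi(\lambda d)}{\lambda}.$$
The limit exists because the quotient is a bounded semi-algebraic function of $\lambda$. The quotients are 1-Lipschitz in $d$, so the convergence is uniform on bounded sets. The map $T_\varphi$ is a homogeneous operator.

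**Lemma 6.1.** *Let $B$ be rectangular, let $\psi\prec\varphi$, and suppose that $M^i_\psi$ and $M^i_\varphi$ are normalized. There is $\delta>0$ such that*
$$M_\psi(\lambda d)\le\lambda M_\varphi(d)\qquad\text{whenever }\lambda>0,\ \|d\|\le\delta,\text{ and }\|\lambda d\|\le\delta.$$

**Proof.** Subtracting a constant from $d$, which at most doubles its norm, we may assume that $M_\varphi(d)=0$. Choose $\kappa>0$ with $\varphi-\psi\ge\kappa$ off $B$. The constants in $O(\cdot)$ below depend only on $A$, $\varphi$, $\psi$, and $\kappa$.

Let $x$ be a mixed action profile of $i$'s opponents with $(\varphi+d)(a_i,x)\le0$ for all $a_i$. Since $M_\psi(0)=0$, some $a_i^*$ satisfies $\psi(a^*_i,x)\ge0$. Hence $(a_i^*,x)$ gives probability at most $\|d\|/\kappa$ to $A\setminus B$. Complete $a^*_i$ to a profile $a^*$ by taking a most likely action of each opponent. Its probability is at least $1/|A|$, so $a^*\in B$ when $\delta$ is small.

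Let $\prod_jB_j$ be the component of $a^*$. A profile with exactly one coordinate $j$ outside $B_j$ does not belong to $B$. Therefore $q_j:=x_j(A_j\setminus B_j)\le|A|\,\|d\|/\kappa$ for each $j\ne i$. With $q=\sum_{j\ne i}q_j$, both $q$ and $\lambda q$ are $O(\delta)$.

Write $x_j=(1-q_j)y_j+q_jz_j$, with $y_j$ supported in $B_j$ and $z_j$ supported outside it. Terms with $q_j=0$ are omitted. Define
$$x_j'=(1-\lambda q_j)y_j+\lambda q_jz_j.$$

Let $a_i\in B_i$. Then $\varphi(a_i,y)=\psi(a_i,y)=0$, and expanding the products gives
$$
\begin{aligned}
(\varphi+d)(a_i,x)&=d(a_i,y)+\sum_{j\ne i}q_j\,\varphi(a_i,z_j,y_{-j})+O(q\delta),\\
(\psi+\lambda d)(a_i,x')&=\lambda d(a_i,y)+\lambda\sum_{j\ne i}q_j\,\psi(a_i,z_j,y_{-j})+O(\lambda q\delta).
\end{aligned}
$$
Each $(a_i,z_j,y_{-j})$ is supported off $B$, and the first line is nonpositive. So the second line is at most $\lambda q(-\kappa+O(\delta))$.

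Let $a_i\notin B_i$. Then $(a_i,y)$ is supported off $B$, and
$$(\psi+\lambda d)(a_i,x')\le(\varphi+d)(a_i,x)-\kappa+O(\delta).$$

For small $\delta$ both bounds are nonpositive. Thus $M_\psi(\lambda d)\le0$. ∎

**Proof of Theorem 3.2.** Let $\mathcal M$ consist of $\mathcal M_0$, the operators $T^i_\varphi$ for which $\varphi$ is rational and $M^i_\varphi$ is normalized, and their duals. By Propositions 5.2(2) and 5.3 and the argument of Section 5.3, it suffices to prove (3) when $B$ is rectangular and $g,g'$ agree on this $\mathcal M$.

As before, we may assume that $\varphi_w\prec\varphi\prec\varphi_{w'}$, that $\varphi$ is rational, and that the three operators are normalized. For small $d$ and $\lambda\in(0,1]$, Lemma 6.1 gives
$$M_{\varphi_w}(d)\le\frac{M_\varphi(\lambda d)}{\lambda}\le M_{\varphi_{w'}}(d).$$
For the first inequality the lemma is applied to the vector $\lambda d$ and the factor $1/\lambda$.

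Hence $M_{\varphi_w}\le T_\varphi\le M_{\varphi_{w'}}$ near 0. By Lemma 4.2(3), $T_\varphi$ forces $\{g_i\ge w\}$. By agreement, it forces $\{g'_i>w'\}$. A second application of Lemma 4.2(3) yields (3). ∎

## 7 The Proof of Theorem 3.3

We first show that for density-invariant sets only the derivative of the operator matters, whatever the pattern.

**Lemma 7.1.** *Let $M=M^i_\varphi$ and $M'=M^i_{\varphi'}$ be normalized, with $T_{\varphi'}\le T_\varphi$. Then every density-invariant Borel set $W$ that is forced by $M'$ is forced by $M$.*

**Proof.** *Step 1: For every $\gamma>0$ there is $\delta>0$ with the following property. If $M'(d)\ge0$, $M^*(d^*)\ge0$, $d\le\delta$, and $d^*\le\delta$, then the sets*
$$K=\{\mu\in\Delta(A):d(\mu)\ge0\},\qquad K^*=\{\mu\in\Delta(A):d^*(\mu)\ge0\}$$
*are at $\ell_1$-distance at most $\gamma$.*

Both sets are nonempty because the operators are normalized. If their distance exceeds $\gamma$, separation gives $e$ with $\|e\|\le2$, $e\ge\gamma/2$ on $K$, and $e\le-\gamma/2$ on $K^*$. By linear programming duality, $e-\gamma/2\ge\Lambda_0d$ for some $\Lambda_0\ge0$. With $\Lambda=\Lambda_0+\gamma/(4\delta)$ we get $e-\gamma/4\ge\Lambda d$, and so
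$$\Lambda M'(e/\Lambda)\ge\gamma/4.$$
In the same way, $\Lambda^*M(e/\Lambda^*)\le-\gamma/4$ for some $\Lambda^*\ge\gamma/(4\delta)$. For small $\delta$, uniform convergence yields $T_{\varphi'}(e)>0>T_\varphi(e)$, a contradiction.

*Step 2: A coupling.* Suppose that $M$ does not force $W$. Take certificates $D$ for $(M',W)$ and $D^*$ for $(M^*,W^c)$, each at least $3/4$ at the empty history. We generate two random runs together. Given their prefixes $h$ and $h^*$ before stage $t$, let
$$d_t=D(h\,\cdot)-D(h),\qquad d_t^*=D^*(h^*\,\cdot)-D^*(h^*).$$
With probability $1/t$, extend $h$ by a maximizer of $d_t$ and $h^*$ by a maximizer of $d^*_t$. Otherwise take a closest pair $\mu,\mu^*$ in the corresponding sets $K,K^*$. Draw the two action profiles with these marginals, so that they differ with probability $\frac12\|\mu-\mu^*\|_1$.

Both certificates are then submartingales in $[0,1]$. Their conditional expected increments are at least $(\max d_t)/t$ and $(\max d^*_t)/t$, which are nonnegative. Hence $\sum_t(\max d_t+\max d_t^*)/t<\infty$ almost surely. By Kronecker's lemma, for each $\delta>0$ the stages at which either maximum exceeds $\delta$ have density zero.

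By Step 1, the conditional probabilities of a mismatch tend to 0 in Cesàro mean. By the strong law for bounded martingale differences, the two runs almost surely differ only on a set of density zero.

Each certificate reaches 0 with probability at most $1/4$. So with probability at least $1/2$, the first run lies in $W$ and the second in $W^c$. This contradicts density-invariance. ∎

**Proof of Theorem 3.3.** *Step 1: A missing corner.* We claim that there are $a\in B$, distinct players $i,j$, and actions $a_i',a_j'$ such that each single replacement in $a$ stays in $B$, while the double replacement does not.

Suppose otherwise. Then the sets $B_j(a)=\{a'_j:(a'_j,a_{-j})\in B\}$ are the same at adjacent elements of $B$, and hence constant on each component. Changing coordinates one at a time shows that the component is their product. So $B$ would be rectangular.

Rename the two players 1 and 2. We obtain actions $C,Q$ of player 1, and profiles $o,\ell$ of her opponents that differ only in player 2's action, with
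$$(C,o),\ (C,\ell),\ (Q,o)\in B,\qquad(Q,\ell)\notin B.$$

*Step 2: The construction.* In the doubled action sets, identify $C$, $o$, and $\ell$ with their first copies, and let $Q_1,Q_2$ be the two copies of $Q$. Let $p=0$ on the doubling of $B$ and $p=1$ elsewhere. Under rule $k\in\{1,2\}$, player 1's absorbing payoff $r^k_1$ is 1 whenever she plays $C$, is 1 at $(Q_k,\ell)$, and is 0 otherwise.

Let $g_1=1$ if both of the following conditions hold, and $g_1=0$ otherwise:

- (i) From some stage on, player 1 uses only $C$ and $Q_2$.
- (ii) Her opponents play $\ell$ finitely often, or play outside $\{o,\ell\}$ infinitely often.

All payoffs of the other players are 0. Part 1 of the theorem is clear.

*Step 3: Proof of Part 2.* Fix $\eta\in(0,1)$. Under rule 1, let the opponents play $\ell$ with probability $\eta2^{-m}$ and $o$ otherwise, where $m$ counts the earlier uses of $Q_1$. Only player 2 randomizes. Absorption with payoff 1 requires $(Q_1,\ell)$, which occurs with probability at most $2\eta$. If (i) holds, then $m$ is eventually constant, so (ii) fails almost surely. Player 1 thus expects at most $2\eta$.

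Under rule 2, let player 1 play $Q_2$ with probability $\eta2^{-m}$ and $C$ otherwise, where $m$ now counts the earlier stages at which the opponents played outside $\{o,\ell\}$. Absorption with payoff 0 has probability at most $2\eta$. Condition (i) always holds. If (ii) fails, then $m$ is eventually constant and $\ell$ is played infinitely often, so the play is absorbed almost surely. Player 1 thus expects at least $1-2\eta$.

*Step 4: Comparing the derivatives.* Let $\{k,k'\}=\{1,2\}$ and $0\le w<w'\le1$. Put $\varphi=p\,(r_1^k-w)$ and $\varphi'=p\,(r_1^{k'}-w')$. Both functions are nonnegative when player 1 plays $C$ and nonpositive when her opponents play $o$. So $M^1_\varphi$ and $M^1_{\varphi'}$ are normalized. We show that $T_{\varphi'}\le T_\varphi$.

Let $\|e\|\le1$ and $\lambda>0$, and let $x$ attain the minimum in $M_\varphi(\lambda e)\in[-\lambda,\lambda]$. Write $s=p(Q_1,x)=p(Q_2,x)$. Then $x(\ell)-ws=\varphi(Q_k,x)\le2\lambda$. For $a_1\notin\{Q_1,Q_2\}$ we have $\varphi'(a_1,\cdot)\le\varphi(a_1,\cdot)$, and neither function distinguishes between the two copies of an opponent's action.

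*Case 1: $(w'-w)s\ge4\lambda$.* For $a_1\in\{Q_1,Q_2\}$,
$$(\varphi'+\lambda e)(a_1,x)\le x(\ell)-w's+\lambda\le-\lambda.$$
Hence $M_{\varphi'}(\lambda e)\le M_\varphi(\lambda e)$.

*Case 2: $(w'-w)s<4\lambda$.* Since $x(\ell)\le s$, some opponent plays her coordinate of $\ell$ with probability at most
$$\delta_\lambda=\bigl(4\lambda/(w'-w)\bigr)^{1/(n-1)}.$$
Move this probability to the other copy of that action, and call the resulting profile $x'$. Then $x'(\ell)=0$, so for $a_1\in\{Q_1,Q_2\}$ we have $\varphi'(a_1,x')=-w's\le\varphi(a_1,x)$. The inequality $\varphi'(a_1,x')\le\varphi(a_1,x)$ also holds for all other $a_1$. The expectation of $e$ changes by at most $2\delta_\lambda$. Hence $M_{\varphi'}(\lambda e)\le M_\varphi(\lambda e)+2\lambda\delta_\lambda$.

Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $T_{\varphi'}\le T_\varphi$.

*Step 5: Proof of Part 3.* Let $g'$ be a density-invariant evaluation, and let $v^1,v^2$ be player 1's minmax values under the two rules. Suppose that $v^k<w<w'<v^{k'}$. By Lemma 4.3, $M_{\varphi'}$ forces $\{g'_1\ge w'\}$. By Step 4 and Lemma 7.1, so does $M_\varphi$. Then $M_\varphi$ forces $\{g'_1\ge w\}$, and Lemma 4.3 gives $v^k\ge w$, a contradiction. ∎

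## 8 Open Problems

Our notion of equivalence concerns minmax values and Nash equilibrium payoffs. We do not know whether the replacements can also preserve subgame-perfect equilibrium payoffs.

Theorem 3.3 uses duplicated actions. It remains open to determine exactly which patterns admit frequency-based replacements on their original action sets.

Theorem 3.1 does not extend as it stands to several nonabsorbing states. Suppose that two states alternate and nobody has a choice. A tail-measurable payoff can distinguish the two initial states, while a shift-invariant one cannot. One may ask whether invariance under a suitable power of the shift suffices in every finite stochastic game.
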